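\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\hadam}{\boxdot}
\DeclareMathOperator{\disc}{disc}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Enc}{Enc}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{Hardness of Certification and Completion on Quasirandom Sampling Patterns for Tensors of Order at Least Fifteen}
\author{Claude}
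\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A deterministic sampling pattern approximately determines every bounded low-rank tensor if it gives every combinatorial box about its share of the samples. For matrices, this quasirandomness can be certified and exploited in polynomial time. We show that both tasks are intractable for tensors of any fixed order $n\ge15$, already for the uniform weight and noiseless data. First, for every fixed $\varepsilon>0$, it is NP-hard to distinguish patterns of discrepancy at most $\varepsilon$ from patterns that miss a box whose relative volume is an absolute constant. Second, unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm improves on the zero estimate by a fixed factor on all patterns of discrepancy at most $\varepsilon$. This holds for $\{0,\pm1\}$ tensors of Tucker rank at most $289$ with at least half of their entries nonzero. Both results follow from a quasirandom probabilistically checkable proof of polynomial size with fifteen queries and perfect completeness.
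\end{abstract}

\section{Introduction}

An analyst who must fill in a partially observed array seldom chooses which entries are seen. It is therefore useful to have guarantees that hold for one given sampling pattern $\Omega$ and for all bounded low-rank tensors at once. Since $\Omega$ may cover some indices better than others, the error is measured against a rank-one weight. Foucart et al.\ \cite{FNPPW} developed this approach for matrices, and Chao, Huang and Needell \cite{CHN} carried it over to tensors. The latter authors bound the error of a weighted higher order singular value decomposition by spectral norms of unfoldings of the reweighted pattern.

Those norms are easy to compute, but they give only a sufficient condition. The questions posed in \cite{CHN} ask for more: for which weights is efficient recovery possible, and how can one find or recognize such a weight? There is a natural candidate answer. If the pattern has small \emph{discrepancy} with respect to the weight, then accurate recovery is possible with unlimited computation. For matrices, small discrepancy can also be verified and used efficiently.

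\medskip\noindent{\bf Main questions.}
Is there an efficient test that accepts every tensor sampling pattern of sufficiently small discrepancy and rejects every pattern on which recovery fails? If the discrepancy is promised to be small, can the tensor be recovered efficiently?

\subsection{Contributions}
For every fixed order $n\ge15$, we answer the first question negatively assuming $\mathrm P\ne\mathrm{NP}$, and the second assuming $\mathrm{NP}\ne\mathrm{RP}$. The discrepancy may be any positive constant, while the order and the rank stay fixed. The patterns may contain $d^{\,n-\gamma}$ of the $d^n$ entries, for any fixed $\gamma>0$. In particular, it is NP-hard to certify weak quasirandomness of sparse $15$-partite hypergraphs.

The main step is a polynomial-size \emph{quasirandom probabilistically checkable proof} (PCP). Such proof systems were introduced by Khot \cite{Khot}, and the constructions known to us have superpolynomial size. We replace their low-degree polynomials by minors of a matrix of logarithmic size, which ranges over a small space spanned by rank-one matrices.

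Our results do not cover the orders $3\le n\le14$. They concern a given weight, and do not address the search for one.

\subsection{Organization}
Section~\ref{sec:background} reviews earlier work and fixes the problem. Section~\ref{sec:results} states the results. Appendix~\ref{app:code} constructs the encoding, Appendix~\ref{app:test} constructs the quasirandom PCP, and Appendix~\ref{app:completion} derives the statements about completion.

\section{Related Work, Background, and Problem Statement}\label{sec:background}

\subsection{Matrix Completion}
Heiman, Schechtman and Shraibman \cite{HSS} showed that max-norm minimization completes bounded low-rank matrices from expander patterns. Their argument uses Grothendieck's inequality and needs only small discrepancy. The discrepancy of a matrix pattern can be approximated within a constant factor in polynomial time \cite{AN}. Computable guarantees for rank-one weights are given in \cite{FNPPW}, and Chatterjee \cite{Cha} characterized the dense patterns that allow stable recovery. The hardness results of \cite{HMRW} concern finding a low-rank matrix that fits the data. They do not apply to patterns of arbitrarily small discrepancy.

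\subsection{Tensor Completion Problem}
Harris and Zhu \cite{HZ} and Harris et al.\ \cite{HLRZ} proved recovery from hypergraph expanders using optimization problems that are not known to be tractable. Barak and Moitra \cite{BM} related completion from fewer than $d^{n/2}$ random entries to average-case conjectures on constraint satisfaction. We use only worst-case assumptions. For patterns of constant density, the discrepancy can be estimated to any fixed accuracy by weak regularity \cite{FK}, so some sparsity is necessary for hardness.

\subsubsection{Quasirandom Proof Systems}
In an ordinary PCP, a false statement makes the constraints hard to satisfy. In a quasirandom PCP, it makes the hypergraph of query locations look random. Khot's construction \cite{Khot} takes time $2^{N^{\epsilon}}$ on formulas of size $N$; see also \cite{KS16}. Hair and Sahai \cite{HS} give a deterministic version running in time $\exp(2^{O(\sqrt{\log N}\log^4\log N)})$. The completeness conditions in those papers differ from ours.

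\subsubsection{Preliminaries and Notations}
We write $[d]=\{1,\dots,d\}$ and use $\hadam$ for the entrywise product. A tensor has \emph{Tucker rank at most $r$} if each of its single-mode unfoldings has rank at most $r$. A \emph{box} is a set $A_1\times\cdots\times A_n\subseteq[d]^n$. A positive rank-one tensor $\W$, divided by the sum of its entries, is a product distribution on $[d]^n$. The normalized weighted error of \cite{CHN} is measured in the norm
\[
\|\mathcal X\|_{\W}=\frac{\|\W^{(1/2)}\hadam\mathcal X\|_F}{\|\W^{(1/2)}\|_F}=\big(\E_{i\sim\W}\,\mathcal X_i^2\big)^{1/2},
\]
where the square root of $\W$ is taken entrywise. The uniform weight is denoted by $\mathbf 1$.

\begin{definition}[Discrepancy]
For nonempty $\Omega\subseteq[d]^n$, let
\[
\disc(\Omega,\W)=\max_{f_1,\dots,f_n:[d]\to[-1,1]}\Big|\E_{i\in\Omega}\prod_{j=1}^nf_j(i_j)-\E_{i\sim\W}\prod_{j=1}^nf_j(i_j)\Big|.
\]
We put $\disc(\Omega)=\disc(\Omega,\mathbf 1)$, and use the same definition for lists of tuples with repetitions.
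\end{definition}

Up to a factor $2^n$, this is the largest difference between the share of the samples in a box and the weight of that box. Throughout, $\F=\F_{17}$ and $\omega=e^{2\pi\mathrm i/17}$.

\subsubsection{Tensor Completion Problem under Study}
An algorithm receives $\Omega$ and the entries of $\T+\mathcal Z$ on $\Omega$, where $\mathcal Z$ has independent $\mathcal N(0,\sigma^2)$ entries. It must return $\widehat\T$ with $\|\widehat\T-\T\|_\W$ small, for every $\T$ in a given class. The order is fixed, and efficient means polynomial in $d$. Our hard instances have $\sigma=0$, $\W=\mathbf 1$, and $\T$ in the class
\[
K_0=\{\T\in\{0,\pm1\}^{d\times\cdots\times d}:\ \text{Tucker rank at most }289,\ \ \|\T\|_{\mathbf 1}^2\ge1/2\}.
\]

\section{Main Results}\label{sec:results}

\subsection{General Upper Bound}
We first record that small discrepancy suffices when computation is unrestricted. This is a variant of the arguments in \cite{HSS,HZ,HLRZ}.

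\begin{proposition}\label{prop:upper}
For every $\Omega$, $\W$ and $r$, there is an estimator with the following property. If $\T$ has Tucker rank at most $r$ and entries in $[-1,1]$, then with probability at least $1-e^{-nd}$,
\[
\|\widehat\T-\T\|_\W^2\le4(2r)^{2n}\disc(\Omega,\W)+8(2r)^n\sigma\sqrt{nd/|\Omega|}.
\]
\end{proposition}

\subsection{Results for Certification and Completion}

\begin{theorem}[Certification]\label{thm:cert}
Fix $n\ge15$ and $\varepsilon,\gamma>0$. There is a deterministic polynomial-time map from $3$-CNF formulas to patterns $\Omega\subseteq[d]^n$ with $|\Omega|\ge d^{\,n-\gamma}$ such that the following hold.
\begin{enumerate}
\item[(a)] If the formula is unsatisfiable, then $\disc(\Omega)\le\varepsilon$.
\item[(b)] If it is satisfiable, then there are $\T,\T'\in K_0$ that agree on $\Omega$ and satisfy $\|\T-\T'\|_{\mathbf 1}\ge1$. Moreover, $\Omega$ misses a box with at least $c_0d^n$ entries, where $c_0>0$ is an absolute constant.
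\end{enumerate}
\end{theorem}

The indicator of a missed box and its negative are rank-one tensors that cannot be told apart on $\Omega$. Proposition~\ref{prop:upper} therefore gives the following consequence.

\begin{corollary}
Fix $n\ge15$, $r\ge1$ and $0<\delta<\sqrt{c_0}$. For noiseless data and the uniform weight, it is NP-hard to distinguish the following two kinds of patterns.
\begin{itemize}
\item Some estimator recovers every tensor with Tucker rank at most $r$ and entries in $[-1,1]$ with error at most $\delta$.
\item No estimator recovers every rank-one tensor with entries in $[-1,1]$ with error less than $\sqrt{c_0}$.
\end{itemize}
\end{corollary}

Recovery remains hard when the pattern is promised to be quasirandom.

\begin{theorem}[Completion]\label{thm:comp}
Fix $n\ge15$ and $\varepsilon,\gamma,\delta\in(0,1)$. Suppose that a randomized polynomial-time algorithm has the following guarantee. Whenever $\disc(\Omega)\le\varepsilon$, $|\Omega|\ge d^{\,n-\gamma}$ and $\T\in K_0$, it computes from $\Omega$ and the exact entries of $\T$ on $\Omega$ a tensor $\widehat\T$ such that
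\[
\|\widehat\T-\T\|_F\le(1-\delta)\|\T\|_F
\]
with probability at least $2/3$. Then $\mathrm{NP}=\mathrm{RP}$.
\end{theorem}

The zero estimate has relative error $1$. On the same inputs, the estimator of Proposition~\ref{prop:upper} has relative error $O_n(\sqrt\varepsilon)$.

\begin{remark}
The exponents of the running times of the reductions depend on the fixed parameters. Our patterns have small discrepancy; we do not claim that they have a gap in the tensor spectral norm or in the unfolding norms of \cite{CHN}.
\end{remark}

\subsection{The Quasirandom PCP}
Both theorems follow from the next statement.

\begin{theorem}\label{thm:pcp}
Fix $\varepsilon\in(0,1)$. From a $3$-CNF formula one can construct, in deterministic polynomial time, a set $V$ and a list of tuples $(a_1,\dots,a_{15})\in V^{15}$, each with a tag $b\in\F$. Every satisfying assignment $w$ defines a labeling $\ell_w:V\to\F^2$, and the following hold.
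\begin{enumerate}
\item[(a)] On every listed tuple, $\sum_j\ell_w(a_j)=(\alpha,\alpha^2+b)$ for some $\alpha\in\F$.
\item[(b)] For uniform $a\in V$, the law of $\ell_w(a)$ is within $\varepsilon$ of uniform in total variation. So is the law of $(\ell_w(a),\ell_{w'}(a))$ for distinct satisfying assignments $w,w'$.
\item[(c)] If the formula has at most one satisfying assignment, the list has discrepancy at most $\varepsilon$.
\item[(d)] Given $f:V\to[-1,1]$ with $|\E_af(a)\omega^{-\theta\cdot\ell_w(a)}|\ge\varepsilon$ for some satisfying $w$ and nonzero $\theta\in\F^2$, one can find a satisfying assignment in polynomial time.
\end{enumerate}
\end{theorem}

The construction has three parts. First, a minor is affine along every rank-one direction. Algebraic curves give a space of $k\times k$ matrices of dimension $O(k)$ in which such directions generate an expander. This yields a code of polynomial length with constant degree along an expanding family of lines. Second, we verify membership in an arbitrary subspace by a reproducing identity, computed through a chain of derivatives. The certificate must be unique, because any spurious solution of the linear checks would create discrepancy. Third, we take unordered sums of many code symbols and analyze them by Fourier expansion.

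Several tools are borrowed. The multiplication property of curves goes back to \cite{CC} and was used for PCPs in \cite{BKKMS}. Low-rank matrices generate the Cayley complexes of \cite{Gol}. Packing logarithmically many functions into one linear argument is familiar from algebraic PCPs \cite{ALMSS,ABSSW}. Our local test iterates the majority argument of \cite{RS} on an expander, in the spirit of \cite{DELLM}. Soundness against low-rank superpositions follows the approach of \cite{KS17}. Hiding a few special coordinates among many, and permuting coordinates at random, are ideas from \cite{FeK,RST}. The analysis uses Fourier decoding as in \cite{Has,Khot}, a Cauchy--Schwarz bound as in \cite{GT}, and a replacement argument as in \cite{Mos}.

\section{Conclusions}
For tensors of order at least fifteen, and under the stated complexity assumptions, the weights that allow recovery cannot be recognized efficiently. Nor does arbitrarily small constant discrepancy make recovery tractable. The smallest order for which these statements hold remains open. Our value is $2\cdot6+3$, where $6$ is the degree of the encoding along lines, so order three appears to need a different construction.

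\appendix

\section{An Encoding with Unique Certificates}\label{app:code}

Fix $0<\lambda\le10^{-4}$. A \emph{direction law} on a finite $\F$-vector space $G$ is a distribution of vectors $h\in G$. It is \emph{$\lambda$-biased} if $|\E\,\omega^{\psi(h)}|\le\lambda$ for every nonzero linear form $\psi$. By Fourier expansion, for uniform $x\in G$ and $t\in\F\setminus\{0\}$,
\begin{equation}\label{eq:mix}
|\Cov(f(x),g(x+th))|\le\lambda\sqrt{\Var f\,\Var g}.
\end{equation}
A product of $\lambda$-biased laws is $\lambda$-biased. A set of directions is \emph{large} if it has probability at least $1-\lambda$. The law conditioned on a large set is $3\lambda$-biased.

A \emph{line} is a map $t\mapsto x+th$ on $\F$, with $h$ in the support of the law. A random line has uniform $x$ and an independent random direction. A function has \emph{degree at most $e$ along} a set of directions if it is a polynomial of degree at most $e$ on every line with such a direction.

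\subsection{Distance, Testing, and Decoding}

\begin{lemma}\label{lem:dist}
Let $G_1,\dots,G_c$ carry $\lambda$-biased laws. Suppose that a nonzero function $G_1\times\cdots\times G_c\to\F$ has degree at most $15$ along a large set of directions in each argument separately. Then its support has density at least $32^{-c}$.
\end{lemma}

\begin{proof}
Let $c=1$, and let the support have density $\alpha$. On a line with an allowed direction, a nonzero restriction is nonzero at two or more parameters. Hence \eqref{eq:mix}, averaged over $t\ne0$, gives $\alpha/16\le\alpha^2+3\lambda\alpha$. Thus $\alpha\ge1/32$. For general $c$, start from a point of the support and randomize one argument at a time.
\end{proof}

\begin{lemma}\label{lem:ltc}
Let $G$ carry a $\lambda$-biased law and let $U:G\to\F$.
\begin{enumerate}
\item[(a)] Suppose that $U$ has degree at most $6$ on a random line with probability at least $1-\eta$, where $\eta\le10^{-12}$. Then changing at most a $4\sqrt\eta$ fraction of its values gives a function of degree at most $6$ along a set of directions of probability at least $1-\sqrt\eta$.
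\item[(b)] Suppose that $U$ differs in at most a $10^{-3}$ fraction of its values from a function of degree at most $6$ on all lines. Then that function can be computed in time polynomial in $|G|$ and the description of the law.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $S_hU(x)=\sum_{j=1}^7(-1)^{j+1}\binom7jU(x+jh)$. These operators commute. The function $U$ has degree at most $6$ on a line with direction $h$ exactly when $(I-S_h)U$ vanishes on it. Let $e_h(U)$ be the density of the support of $(I-S_h)U$.

For (a), let $\mathcal D=\{h:e_h(U)\le\sqrt\eta\}$. This set has probability at least $1-\sqrt\eta$. Keep it fixed, and draw all directions from it. The operator $Ag(x)=\E_h\sum_{j=1}^7g(x+jh)$ satisfies
\begin{equation}\label{eq:avg}
\E(Ag)^2\le49(\beta^2+9\lambda^2\beta)\qquad\text{if }0\le g\le1\text{ and }\E g\le\beta.
\end{equation}
Suppose that $e_h(U)\le\beta\le10^{-6}$ for all $h\in\mathcal D$. Let $g_h$ be the indicator of $(I-S_h)U\ne0$, let $g=\E_hg_h$, and let $U'(x)$ be a most likely value of $S_hU(x)$. We have $U'(x)=U(x)$ whenever $g(x)<1/2$, so at most a $2\beta$ fraction of the values change. The identity
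\[
S_hU-S_{h'}U=S_h(I-S_{h'})U-S_{h'}(I-S_h)U
\]
shows that two independent predictions at $x$ differ with probability at most $2Ag(x)$. Consequently $\PP_{h'}\{U'(x)\ne S_{h'}U(x)\}\le2Ag(x)$.

Fix $h\in\mathcal D$. Suppose that $Ag_h(x)$ and the eight numbers $Ag(x+jh)$, $0\le j\le7$, are all less than $1/17$. By a union bound, some $h'$ satisfies $U'=S_{h'}U$ at these eight points and also $S_{h'}(I-S_h)U(x)=0$. Commutativity gives $(I-S_h)U'(x)=0$. By \eqref{eq:avg} and Markov's inequality,
\[
e_h(U')\le9\cdot17^2\cdot49(\beta^2+9\lambda^2\beta)\le\beta/2.
\]
Iterating until $\beta<1/|G|$ proves (a).

For (b), use the same update with the unconditioned law. If $g$ is the indicator of the errors, a new error can occur only where $Ag\ge1/2$. By \eqref{eq:avg}, each round at least halves the density of errors.
\end{proof}

\subsection{Minors on a Small Space of Matrices}
We use one published construction. For $q=\ell^2$, the $j$th curve of the Garcia--Stichtenoth tower over $\F_q$ has genus at most $\ell^j$ and at least $(\ell-1)\ell^j$ rational points besides a point $P_\infty$ \cite{GS}. The evaluations at these points of the Riemann--Roch spaces of multiples of $P_\infty$ are computable in polynomial time \cite{SAKSD}.

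\begin{lemma}\label{lem:curve}
There is a power $q\ge1/\lambda$ of $17$ with the following property. For each $k\ge2$ one can construct, in time polynomial in $k$, vectors $u^1,\dots,u^L\in\F_q^k$ with $L\le qk$. The first $k$ are the standard basis, and every quadratic or cubic form vanishes either on all $L$ vectors or on at most $\lambda L$ of them.
\end{lemma}

\begin{proof}
Let $\ell$ be a power of $17$ with $6/(\ell-1)\le\lambda$. Take the least $j$ with $\ell^j\ge k$, and put $L=(\ell-1)\ell^j$. The Riemann--Roch space of $2\ell^jP_\infty$ has dimension at least $k$, and evaluation at $L$ points is injective on it. Write the generator matrix of a $k$-dimensional subspace in systematic form, and let the $u^i$ be its columns. A form of degree at most three gives a function whose only pole has order at most $6\ell^j$. If nonzero, it has at most $6\ell^j\le\lambda L$ zeros.
\end{proof}

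Put $v^i=u^i(u^i)^T$, and let $\Gamma$ be the $\F_q$-span of these matrices. Then $|\Gamma|\le q^{qk}$. The direction law on $\Gamma$ is $cv^i$, with $c\in\F_q$ and $i\in[L]$ uniform.

Fix an $\F$-linear map $\pi:\F_q\to\F$ with $\pi(1)=1$. Every $\F$-linear form on $\Gamma$ equals $\pi\circ\psi$ for a unique $\F_q$-linear form $\psi$. Its bias is $\PP_i\{\psi(v^i)=0\}$, so the law is $\lambda$-biased by Lemma~\ref{lem:curve}.

For $S\subseteq[k]$, define $\varphi_S(x)=\pi(\det x_{S,S})$, with $\varphi_\emptyset=1$. A minor is affine under a rank-one update, so $\varphi_S$ has degree at most one on all lines. For $l\le k$, the matrix $v^l$ is a diagonal matrix unit. Hence
\begin{equation}\label{eq:der}
\varphi_S(x+v^l)-\varphi_S(x)=\begin{cases}\varphi_{S\setminus\{l\}}(x)&l\in S,\\0&l\notin S.\end{cases}
\end{equation}
In particular, the functions $\varphi_S$ with $|S|$ fixed are linearly independent.

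\subsection{Certifying an Arbitrary Subspace}
Given $N$, choose an even $k=O(\log N)$ and distinct sets $S_1,\dots,S_{N^2}\subseteq[k]$ of size $k/2$. Put $\varphi(x)=(\varphi_{S_a}(x))_{a\le N}\in\F^N$. Fix an even constant $s$. For $\mathbf x=(x_1,\dots,x_s)\in\Gamma^s$, let
\[
A(\mathbf x)=\big[\,e_1\ \ \varphi(x_1)\ \cdots\ \varphi(x_s)\,\big]\in\F^{N\times(s+1)}.
\]

\begin{lemma}\label{lem:enc}
There are $\eta_0,\delta_0>0$, depending only on $\lambda$ and $s$, such that the following can be constructed in time polynomial in $N$. First, there is a space $G$ with a $\lambda$-biased law. Second, for any subspace $\mathcal M\subseteq\F^{N\times N}$ given by a basis, there is an injective linear map $\Enc:\mathcal M\to\F^G$ and a random test. The test is a homogeneous linear equation in at most eight values, each at a uniformly distributed position. They satisfy:
\begin{enumerate}
\item[(a)] $\Enc(M)$ has degree at most $6$ on all lines and always passes the test.
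\item[(b)] For uniform $\mathbf x$, any linear functional of $A(\mathbf x)^TMA(\mathbf x)$ can be read as a difference of two values of $\Enc(M)$, each at a uniformly distributed position.
\item[(c)] Suppose that $U:G\to\F$ has degree at most $6$ along a set of directions of probability at least $1-\eta_0$, and fails the test with probability less than $\delta_0$. Then $U=\Enc(M)$ for some $M\in\mathcal M$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{The encoding.} Let $(M_a)$ be the basis. For $M=\sum_ac_aM_a$, put
\[
P_M=\sum_ac_a\varphi_{S_a},\qquad
\Psi_M(\mathbf x)=\big(P_M(x_1),\,A(\mathbf x)^TMA(\mathbf x)\big),\qquad
K(\mathbf x,x'')=\sum_a\Psi_{M_a}(\mathbf x)\,\varphi_{[k]\setminus S_a}(x'').
\]
The vector $\Psi_M(\mathbf x)$ has a constant number of components, and all operations below act componentwise. The function $K$ does not depend on $M$.

All functions are now regarded as functions of $\xi=(\mathbf x,x',x'',z)\in\Gamma^{s+3}$. Displaying only the arguments that change, put
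\[
D_vQ=Q(x'+v)+Q(x''+v)-2Q.
\]
Define $Q_0=K(\mathbf x,x'')P_M(x')$ and $Q_l=D_{v^l}Q_{l-1}$ for $1\le l\le k$. By \eqref{eq:der}, if $|S|=|T|=k/2$, then
\[
D_{v^1}\cdots D_{v^k}\big(\varphi_S(x')\varphi_{[k]\setminus T}(x'')\big)=1_{S=T}.
\]
Therefore $Q_k=\Psi_M(\mathbf x)$.

Each $Q_{l-1}$ is a sum of terms $\Psi_{M'}(\mathbf x)\varphi_S(x')\varphi_T(x'')$. Let $\nabla_S(x)[z]\in\F_q$ be the derivative of $\det x_{S,S}$ in the direction $z$. Define $H_l$ by replacing each product $\varphi_S(x')\varphi_T(x'')$ in $Q_{l-1}$ by
\[
\nabla_S(x')[z]\,\varphi_T(x'')+\varphi_S(x')\,\nabla_T(x'')[z].
\]
Then $H_l$ is $\F_q$-linear in $z$. Write $H_l[v]$ for its value at $z=v$. For every direction $v$ we have $\pi(H_l[v])=D_vQ_{l-1}$. Finally, put
\[
B_i=\sum_{l=1}^ku^i_l\,H_l[v^i],\qquad i\in[L].
\]
Each component of $B=(B_i)_i$ lies in the space $\mathcal C\subseteq\F_q^L$ of evaluations of cubic forms. Also, $B_l=H_l[v^l]$ for $l\le k$.

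The table $\mathcal Q=(Q_0,\dots,Q_k,H_1,\dots,H_k,B)$ takes values in an $\F$-space $Y$ of dimension $O(k)$. The components of $B$ are confined to $\mathcal C$ by the definition of $Y$. Set
\[
G=\Gamma^{s+3}\times Y^*,\qquad\Enc(M)(\xi,y)=\langle y,\mathcal Q(\xi)\rangle.
\]
Thus $|G|=2^{O(k)}$ is polynomial in $N$. A direction in $Y^*$ is zero with probability $1/q$ and is otherwise uniform. The law on $G$ is the product law.

On a line in $G$, the function $\Psi$ contributes degree at most two, and each of $x',x'',z,y$ contributes at most one. The total degree is at most six. The encoding is injective because $Q_k$ contains $P_M$. Any value $\langle y,\mathcal Q(\xi)\rangle$ is the difference of the encoded values at $(\xi,y+y')$ and $(\xi,y')$, with $y'$ uniform. This proves (b).

\emph{The test.} With equal probabilities, the test checks one of the following identities:
\begin{align}
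U(\xi,y+y')&=U(\xi,y)+U(\xi,y'),\tag{T0}\\
Q_0(\xi)&=K(\mathbf x,x'')\,Q_k^{(1)}(\xi^\sharp),\tag{T1}\\
H_l[z+cz']&=H_l[z]+cH_l[z']\quad\text{for all }l,\tag{T2}\\
\pi\big(H_l[z+cv^i]-H_l[z]\big)&=D_{cv^i}Q_{l-1}\quad\text{for all }l,\tag{T3}\\
B_i&=\textstyle\sum_lu^i_l\big(H_l[z+v^i]-H_l[z]\big),\tag{T4}\\
Q_l&=\pi(B_l)\quad\text{for all }l.\tag{T5}
\end{align}
Here $1\le l\le k$, and all arguments, as well as $c$ and $i$, are uniform. The function $Q_k^{(1)}$ is the first component of $Q_k$. The point $\xi^\sharp$ has $x'$ as its first argument and fresh uniform values elsewhere. Each of (T1)--(T5) is a vector identity in at most four values of $\mathcal Q$. We apply a uniformly random $\F$-linear functional to it and read each term as a difference of two values. This uses at most eight positions and proves (a).

\emph{Uniqueness.} Let $U$ be as in (c). A random direction vanishes outside a prescribed factor of $G$ with probability at least $q^{-s-3}$. If $\eta_0$ is small, then for all but $\lambda L$ indices $i$, the function $U$ has degree at most $6$ along every $\F_q$-multiple of $v^i$ in each $\Gamma$-argument. It also has degree at most $6$ along a large set of directions in $y$.

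For fixed $c$ and $i$, the difference of the two sides of each identity therefore has degree at most $8$ along a large set of directions in each of at most $2s+5$ arguments. By Lemma~\ref{lem:dist}, it vanishes identically or has support of density at least $32^{-2s-5}$. If $\delta_0$ is small, we first obtain (T0) everywhere. Thus $U=\langle y,\mathcal Q(\xi)\rangle$ for some table $\mathcal Q$. We then obtain (T1), (T2) and (T5) everywhere. We obtain (T3) and (T4) everywhere for all $c$ and all $i$ in a set $I$ with $|I|>L/2$.

By (T2), each $H_l$ is $\F_q$-linear in $z$. The two sides of (T4), as functions of $i$, belong to $\mathcal C$ and agree on $I$. By Lemma~\ref{lem:curve}, they agree for all $i$. Hence (T5) gives $Q_l=\pi(H_l[v^l])$. By the same lemma, the directions $cv^i$ with $i\in I$ span $\Gamma$ over $\F$. Thus (T3) yields:
\begin{quote}
$(*)$ The function $Q_l$ is an $\F$-linear combination of functions $D_vQ_{l-1}$. If $Q_{l-1}=0$, then $H_l=0$.
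\end{quote}

Let $\mathcal U$ be the space of functions that, for every fixed $(x',x'',z)$, equal $\Psi_M(\mathbf x)$ for some $M\in\mathcal M$. Every $D_v$ preserves $\mathcal U$. Put $P(x')=Q_k^{(1)}(x',0,\dots,0)$. By (T1), $Q_0=K(\mathbf x,x'')P(x')$, which belongs to $\mathcal U$. By $(*)$, $Q_k\in\mathcal U$. It follows that $P=P_M$ for some $M$.

Subtract the table of $\Enc(M)$ from $\mathcal Q$. The difference satisfies the same identities and has $Q_0=0$. By $(*)$ and (T4), it is zero.
\end{proof}

\subsection{Moment Matrices}
Fix $\rho\ge1$ and a $3$-CNF formula. Let $\mathcal A_j$ be the space of $\F$-valued functions of degree at most $j$ on Boolean assignments. Let $\mu(w)\in\F^N$ list the monomials $w^I$ with $|I|\le2\rho$, starting with $1$.

A linear functional $\Lambda$ on $\mathcal A_{2h}$ has the symmetric \emph{moment matrix} $(\Lambda(w^{I\cup J}))_{|I|,|J|\le h}$. Let $\mathcal M_2$ consist of the moment matrices, for $h=2\rho$, of the functionals satisfying $\Lambda(Cf)=0$ whenever $C$ is the indicator of violating a clause and $f\in\mathcal A_{4\rho-3}$. It contains $\mu(w)\mu(w)^T$ for every satisfying $w$.

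\begin{lemma}\label{lem:moment}
Every matrix in $\mathcal M_2$ of rank at most $\rho$ is a linear combination of matrices $\mu(w)\mu(w)^T$ with $w$ satisfying.
\end{lemma}

\begin{proof}
We first show by induction on $r$ that a functional on $\mathcal A_{2h}$ of moment rank $r\le h$ agrees on $\mathcal A_{2(h-r)}$ with a combination of at most $r$ point evaluations. The case $r=0$ is clear.

Consider the functionals $\Lambda(w_i\,\cdot)$ and $\Lambda((1-w_i)\,\cdot)$ on $\mathcal A_{2h-2}$. Their moment ranks add up to at most $r$, because the spaces $w_i\mathcal A_{h-1}$ and $(1-w_i)\mathcal A_{h-1}$ are orthogonal for the form $\Lambda(fg)$. If both are nonzero for some $i$, apply induction to each and add. Otherwise there is a Boolean point $a$ with $\Lambda((w_i-a_i)f)=0$ for all $i$ and all $f\in\mathcal A_{2h-2}$. Then $\Lambda(f)=\Lambda(1)f(a)$ on $\mathcal A_{2h-1}$. This completes the induction.

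Now take $h=2\rho$, and let $\Lambda'$ be the resulting combination. The difference $\Lambda-\Lambda'$ has moment rank at most $2\rho$ and vanishes on $\mathcal A_{2\rho}$. If it is nonzero, choose a smallest $J$ with $(\Lambda-\Lambda')(w^J)\ne0$. The rows $I\subseteq J$ of size $\lfloor|J|/2\rfloor$ and the complementary columns form an invertible diagonal matrix. Its size is at least $|J|>2\rho$, a contradiction. Hence $\Lambda=\Lambda'$.

A point with nonzero coefficient in $\Lambda'$ can be isolated from the others by a polynomial $f$ of degree at most $\rho-1$. The equations $\Lambda(Cf)=0$ show that it satisfies every clause.
\end{proof}

\subsection{Checks and Probes}
A \emph{symbol} is a pair $(x,c)\in G\times\F^2$, with \emph{position} $x$ and \emph{coefficient} $c$. The \emph{bias} of a map $U:G\to\F^2$ under a law on $15$-tuples of symbols is $\E\,\omega^{\sum_jc_j\cdot U(x_j)}$.

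\begin{proposition}\label{prop:verifier}
There is $\delta_1=\delta_1(\lambda)\in(0,1)$ such that the following can be constructed from a formula in polynomial time: a space $G$ with a $\lambda$-biased law, and two laws on $15$-tuples of symbols, called checks and probes. Every position is uniformly distributed, and each probe has a tag $b\in\F$. They satisfy:
\begin{enumerate}
\item[(a)] Every satisfying $w$ gives a map $U_w:G\to\F^2$ of degree at most $6$ on all lines. The sum $\sum_jc_j\hadam U_w(x_j)$ is zero on checks and has the form $(\alpha,\alpha^2+b)$ on probes.
\item[(b)] Each component of $U_w$ is nonzero, and $w$ can be computed in polynomial time from any nonzero multiple of it. Corresponding components for distinct assignments are linearly independent.
\item[(c)] For every $\kappa>0$ there is $\eta=\eta(\lambda,\kappa)>0$ with the following property. Suppose that the formula has at most one satisfying assignment, and that $U$ has degree at most $6$ on a random line with probability at least $1-\eta$. Then either its support has density at most $\kappa$, or its check bias lies in $[0,1-\delta_1]$, or its probe bias has modulus at most $\lambda$.
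\end{enumerate}
\end{proposition}

\begin{proof}
Choose $\rho$ with $17^{-\rho/2}\le\lambda/4$. By Lemma~\ref{lem:dist}, any nonzero linear form takes a nonzero value on $\varphi(x)$ with probability at least $1/32$. We can thus choose $s=s(\lambda)$ so that each of the following has probability at most $\lambda/4$:
\begin{itemize}
\item $A(\mathbf x)^Tv=0$, for a given $v\ne0$;
\item $\rank\big(A(\mathbf x)^TMA(\mathbf x)\big)<\rho$, for a given $M$ of rank at least $\rho$.
\end{itemize}
For the second event, expose the rows $\varphi(x_i)^TM$ with $i\le s/2$. Each raises the rank with probability at least $1/32$ until rank $\rho$ is reached. Then expose the columns $\varphi(x_i)$ with $i>s/2$ in the same way.

Apply Lemma~\ref{lem:enc} to $\mathcal M_1=\{ve_1^T:v\in\F^N\}$ and to $\mathcal M_2$, and set
\[
U_w=\big(\Enc_1(\mu(w)e_1^T),\ \Enc_2(\mu(w)\mu(w)^T)\big).
\]
Part (b) follows from linearity, injectivity, and the fact that $\mu(w)$ begins with $1$.

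A check chooses one of the two components and runs its test, with all coefficients multiplied by a uniform element of $\F$. The check bias is then the probability of passing. A probe chooses uniform $\mathbf x$, $a\in\F^{s+1}$ and $b\in\F$. For encoded matrices $M_1,M_2$, put $N_i=A(\mathbf x)^TM_iA(\mathbf x)$. Using Lemma~\ref{lem:enc}(b), the probe reads
\[
\big(a^TN_1e_1,\ \ a^TN_2a+b\,(N_2)_{11}\big).
\]
Unused slots have uniform positions and zero coefficients. Part (a) holds with $\alpha=a^TA(\mathbf x)^T\mu(w)$.

Suppose that there is at most one satisfying assignment. We claim that every nonzero pair of codewords has probe bias at most $\lambda/2$ in modulus.
\begin{itemize}
\item If $\rank M_2>\rho$, the quadratic Gauss sum over $a$ has modulus at most $17^{-\rank(N_2)/2}$. The choices of $\rho$ and $s$ give the claim.
\item If $0<\rank M_2\le\rho$, Lemma~\ref{lem:moment} shows that $M_2$ is a nonzero multiple of $\mu(w)\mu(w)^T$. Hence $(N_2)_{11}\ne0$, and the average over $b$ vanishes.
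\item If $M_2=0$ and $M_1=ve_1^T\ne0$, the bias is $\PP\{A(\mathbf x)^Tv=0\}$.
\end{itemize}

To prove (c), apply Lemma~\ref{lem:ltc}(a) to both components of $U$. This changes an $O(\sqrt\eta)$ fraction of the values, and changes each bias by $O(\sqrt\eta)$. By Lemma~\ref{lem:enc}(c), the corrected map is zero, or has check bias at most $1-\delta_0/2$, or is a nonzero pair of codewords. Take $\delta_1=\delta_0/4$ and $\eta$ small.
\end{proof}

\section{Proof of Theorem \ref{thm:pcp}}\label{app:test}

We choose constants in the order $\varepsilon,\lambda,m,R$. The notation $o(1)$ refers to $R\to\infty$ with the earlier constants fixed. It is uniform in the formula and in the test functions. Constants $C_\varepsilon$ depend only on $\varepsilon$. In (c) it suffices to prove a bound $O(\varepsilon)$.

\subsection{The Construction}
Use Proposition~\ref{prop:verifier}, and let $V=(G\times\F^2)^{R+m}$. We generate $R+m$ independent rows of fifteen symbols.
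\begin{itemize}
\item Each of the $R$ \emph{main} rows chooses a random line $(x,h)$ and uniform distinct $t_1,\dots,t_{15}\in\F$. Its symbols are $(x+t_jh,c_j)$. The coefficients are uniform subject to $\sum_jP(t_j)c_j=0$ for all polynomials $P$ of degree at most $6$.
\item The $m$ \emph{extra} rows are $m-1$ checks and one probe. The probe supplies the tag.
\end{itemize}
The element $a_j$ is the $j$th column, scrambled as follows. Independently in each column, permute the symbols at random and resample the position of every \emph{blank} symbol, meaning one with coefficient zero. All the random choices can be made by one uniform choice from a set of polynomial size. Enumerating that set gives the list.

Define $\ell_w(a)=\sum_{(x,c)\in a}c\hadam U_w(x)$. Scrambling does not change it. Main rows and checks contribute zero to $\sum_j\ell_w(a_j)$, which proves (a). For $(\theta,\theta')\ne0$, Proposition~\ref{prop:verifier}(b) and Lemma~\ref{lem:dist} give
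\[
\E_a\,\omega^{\theta\cdot\ell_w(a)+\theta'\cdot\ell_{w'}(a)}=\PP_x\{\theta\hadam U_w(x)+\theta'\hadam U_{w'}(x)=0\}^{R+m}\le(31/32)^R.
\]
The same bound holds for a single assignment. This proves (b).

Call $f:V\to[-1,1]$ \emph{admissible} if it is symmetric in its symbols and ignores the positions of blanks. Averaging over the scrambling makes any function admissible and preserves its mean. We may therefore restrict attention to admissible functions and omit the scrambling.

\subsection{Extending a Fourier Character}
For main positions $X\in G^R$, a character $\chi\in(\F^2)^R$, and an $m$-tuple $e$ of extra symbols, let
\[
\widehat f(X,\chi;e)=\E_{c\in(\F^2)^R}\,f((X,c),e)\,\omega^{-\chi\cdot c}.
\]
We write $\widehat f(X,\chi)$ when all extra symbols are blank. Let $U_{X,\chi}(x)$ be a vector $\zeta\in\F^2$ that minimizes, up to an additive $1/R$, the quantity
\[
\max_{c\in\F^2}\big|\widehat f\big(X,\chi;(x,c),\text{blanks}\big)-\widehat f(X,\chi)\,\omega^{c\cdot\zeta}\big|.
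\]

\begin{lemma}\label{lem:extend}
Let $f$ be admissible. With probability $1-o(1)$ over uniform $X,x_1,\dots,x_m$, we have, uniformly in $\chi$ and $c_1,\dots,c_m$,
\[
\widehat f\big(X,\chi;(x_i,c_i)_{i\le m}\big)=\widehat f(X,\chi)\,\omega^{\sum_ic_i\cdot U_{X,\chi}(x_i)}+o(1).
\]
\end{lemma}

\begin{proof}
Put $\kappa=R^{-1/8}$. Fix all positions, and expand $f$ in all $R+m$ coefficients. At most $\kappa^{-2}$ Fourier coefficients have modulus at least $\kappa$. For each pair of these characters, choose a coordinate where they differ. By symmetry, the extra coordinates may be regarded as a uniform $m$-subset of all coordinates. The probability that some pair agrees on all main coordinates is thus at most $\kappa^{-4}m/R=o(1)$.

Outside this event, for every $\chi$, the left side equals $a\,\omega^{\sum_ic_i\cdot\zeta_i}+O_m(\kappa)$ for some $a$ and $\zeta_1,\dots,\zeta_m$. Setting all $c_i=0$ gives $a=\widehat f(X,\chi)+O_m(\kappa)$. Keeping only $c_i$ shows that $\zeta_i$ achieves $O_m(\kappa)$ in the definition of $U_{X,\chi}(x_i)$. Hence
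\[
|\widehat f(X,\chi)|\,\big|\omega^{c\cdot\zeta_i}-\omega^{c\cdot U_{X,\chi}(x_i)}\big|=O_m(\kappa)\qquad\text{for all }c.
\]
Replace the $\zeta_i$ one at a time.
\end{proof}

\subsection{The Discrepancy Bound}
Assume that there is at most one satisfying assignment, and fix admissible $f_1,\dots,f_{15}$. Let $X_j$ and $e_j$ be the main positions and the extra symbols of column $j$. Within a column, the positions are independent and uniform, so Lemma~\ref{lem:extend} applies. For $j\ne j'$, the bound \eqref{eq:mix} holds for functions of $X_j$ and $X_{j'}$. It remains true if some rows are replaced by independent uniform positions.

\paragraph{Step 1: Fourier truncation.}
Condition on everything except the main coefficients. In each row, each component of the coefficients is uniform in a generalized Reed--Solomon code of length $15$ and dimension $8$. Any eight entries can therefore be prescribed freely. For functions $F_j$ of the main coefficients $c_j\in(\F^2)^R$, this implies
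\begin{equation}\label{eq:cs}
\Big|\E\prod_iF_i(c_i)\Big|\le\max_\chi|\widehat F_j(\chi)|\prod_{i\ne j}\|F_i\|_\infty\qquad\text{for every }j.
\end{equation}
To see this, split the other columns into two groups of seven. Add a codeword that equals a uniform vector $u$ in column $j$ and vanishes on the first group. Add another that equals an independent uniform $u'$ and vanishes on the second group. For a fixed original codeword, the average has the form $\E_{u,u'}F_j(c_j+u+u')g(u)g'(u')$. Fourier expansion and Parseval's identity give \eqref{eq:cs}.

Define thresholds and lists by
\[
\tau_j=\varepsilon\prod_{i<j}(\tau_i/2),\qquad\mathcal L_j=\{\chi:|\widehat f_j(X_j,\chi)|\ge\tau_j/2\}.
\]
The list $\mathcal L_j$ depends only on $X_j$ and has at most $4/\tau_j^2$ elements. Put $F_j(c)=f_j((X_j,c),e_j)$. By Lemma~\ref{lem:extend}, with probability $1-o(1)$, its Fourier coefficients outside $\mathcal L_j$ have modulus at most $\tau_j$. Its truncation to $\mathcal L_j$ is bounded by $2/\tau_j$. By \eqref{eq:cs}, truncating $F_1,\dots,F_{15}$ in order costs at most $\varepsilon$ each time.

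Call $\boldsymbol\chi=(\chi_1,\dots,\chi_{15})$ \emph{consistent} if in every main row its entries are the values at $t_1,\dots,t_{15}$ of an $\F^2$-valued polynomial of degree at most $6$. The mean of $\prod_j\omega^{\chi_j\cdot c_j}$ is the indicator of consistency. Writing $U_j=U_{X_j,\chi_j}$ for the map associated with $f_j$, we obtain
\begin{equation}\label{eq:expand}
\E\prod_jf_j(a_j)=\E\sum_{\substack{\boldsymbol\chi\in\prod_j\mathcal L_j\\\text{consistent}}}\beta(\boldsymbol\chi)\prod_j\widehat f_j(X_j,\chi_j)+O(\varepsilon)+o(1).
\end{equation}
Here $\beta(\boldsymbol\chi)$ is the mean of $\prod_j\prod_{(x,c)\in e_j}\omega^{c\cdot U_j(x)}$ over the extra rows. The sum has at most $C_\varepsilon$ terms, each of modulus at most one. The \emph{weight} of a character, or of a tuple of characters, is the number of rows in which it is nonzero.

\paragraph{Step 2: The zero tuple.}
Put $g_j(X)=\widehat f_j(X,0;e_j)$. The zero tuple contributes $\E\prod_jg_j(X_j)$ to \eqref{eq:expand}, up to $\varepsilon+o(1)$. Indeed, when some list omits zero, the corresponding factor is at most $\varepsilon$ outside an event of probability $o(1)$.

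Condition on the extra rows. Let $\Delta_j$ be $g_j$ minus its average over the $i$th position. Making the $i$th symbol blank removes the dependence on that position. It changes $g_j$ by the sum of the $288$ Fourier coefficients supported exactly on row $i$. Parseval's identity and symmetry therefore give $\E\Delta_j^2\le288/R$.

We replace the main positions by independent uniform ones, one row at a time. At row $i$, expand the product in the $\Delta_j$, and condition on the other rows. Terms with at most one factor $\Delta_j$ do not change, and all other terms vanish after the replacement. Before the replacement, terms with two factors contribute $O(\lambda/R)$ by \eqref{eq:mix}. For three or more factors, use $|\Delta_j|\le2$ and
\[
|\Delta_1\Delta_2\Delta_3|\le\kappa(\Delta_1^2+\Delta_2^2+\Delta_3^2)+8\cdot1_{\{|\Delta_1|>\kappa,\ |\Delta_2|>\kappa\}}.
\]
Each of the two events has probability at most $p=288/(\kappa^2R)$. By \eqref{eq:mix} for entire columns, their intersection has probability at most $p^2+\lambda p$. With $\kappa=\lambda^{1/3}$, the total cost of all replacements is $O(\lambda^{1/3})+o(1)$.

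We are left with $\prod_j\E[f_j\mid e_j]$. For uniform symbols, symmetry and orthogonality over disjoint blocks of $m$ symbols give $\Var(\E[f_j\mid e_j])\le m/R$. The actual law of $e_j$ has density at most $289^m$ with respect to the uniform law. The contribution of the zero tuple is therefore
\[
\prod_j\E_{a\in V}f_j(a)+O(\varepsilon+\lambda^{1/3})+o(1).
\]

\paragraph{Step 3: Tuples of weight between $1$ and $\lambda R$.}
Let $u\le\lambda R$ be a power of two. Let $p_u$ be the probability that \eqref{eq:expand} contains a tuple of weight in $[u,2u)$. In such a tuple, the columns of weight less than $u/30$ cover at most $u/2$ rows. A nonzero consistent row has at least nine nonzero entries. Hence at least $u/2$ rows are nonzero in two columns that both have weight in $[u/30,2u)$.

Let $n_j(u)$ be the expected number of elements of $\mathcal L_j$ with weight in this range. Let $b_j$ be the probability that one of them is nonzero in a specified row. By symmetry,
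\[
b_j\le2u\,n_j(u)/R\le C_\varepsilon\lambda.
\]
Applying \eqref{eq:mix} to entire columns gives
\[
\frac u2\,p_u\le R\sum_{j<j'}\Big(b_jb_{j'}+\lambda\sqrt{b_jb_{j'}}\Big)\le C_\varepsilon\lambda u\sum_jn_j(u).
\]
Every weight belongs to at most six of the ranges, so $\sum_un_j(u)\le C_\varepsilon$. These tuples contribute at most $C_\varepsilon\lambda$ in total.

\paragraph{Step 4: The maps $U_j$ agree and have low degree.}
For a consistent tuple in the lists, draw one more main row, with positions $x_1,\dots,x_{15}$. Let $p(\boldsymbol\chi)$ be the probability that $(U_j(x_j))_j$ is inconsistent in this row. We claim that $\E\sum_{\boldsymbol\chi}p(\boldsymbol\chi)=o(1)$.

Put the new row in the first extra slot and leave the other extra slots blank. By Lemma~\ref{lem:extend}, outside an event of probability $o(1)$, each $(\chi_j,U_j(x_j))$ has Fourier coefficient at least $\tau_j/4$ in modulus on these $R+1$ rows. At most $C_\varepsilon$ tuples of characters have such coefficients. The rows are exchangeable, so the expected number of them that are inconsistent in the last row and in no other is at most $C_\varepsilon/(R+1)$. This proves the claim.

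By Markov's inequality, with probability $1-o(1)$, all tuples in \eqref{eq:expand} have $p(\boldsymbol\chi)=o(1)$. For such a tuple, on all but an $o(1)$ fraction of the lines, every choice of distinct $t_1,\dots,t_{15}$ is consistent. Changing one $t_j$ preserves the interpolating polynomial, and such changes connect all choices because $15<17$. On these lines, all the $U_j$ equal a single polynomial of degree at most $6$.

Consequently the $U_j$ agree with $U=U_1$ outside a set of density $o(1)$, and $U$ has degree at most $6$ on a random line with probability $1-o(1)$. Moreover,
\begin{equation}\label{eq:beta}
\beta(\boldsymbol\chi)=(\text{check bias of }U)^{m-1}\,(\text{probe bias of }U)+o(1).
\end{equation}

\paragraph{Step 5: Tuples of weight greater than $\lambda R$.}
Apply Proposition~\ref{prop:verifier}(c) with $\kappa=1/(4m)$. In its second and third alternatives, \eqref{eq:beta} gives
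\[
|\beta(\boldsymbol\chi)|\le(1-\delta_1)^{m-1}+\lambda+o(1).
\]
In the first alternative, choose $j$ such that $\chi_j$ has weight at least $\lambda R/15$. The support of $U_j$ has density at most $1/(2m)$. It thus misses $m$ fresh uniform positions with probability at least $1/2$. Outside the exceptional event of Lemma~\ref{lem:extend}, the character $(\chi_j,0)$ on all $R+m$ coordinates then has coefficient at least $\tau_j/4$ in modulus.

By symmetry, for $R\ge m$, the expected number of characters with such a coefficient and weight that vanish on all extra coordinates is at most $C_\varepsilon(1-\lambda/30)^m$. Hence the first alternative occurs with probability at most $C_\varepsilon(1-\lambda/30)^m+o(1)$.

\medskip
Combining the five steps bounds the discrepancy by
\[
O(\varepsilon)+C_\varepsilon\Big(\lambda^{1/3}+(1-\delta_1)^{m-1}+(1-\lambda/30)^m\Big)+o(1).
\]
Choose $\lambda$ small, then $m$ large, and then $R$ large. This proves (c).

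\subsection{Decoding}
We also require $(\varepsilon/4)^{1/m}\ge1-10^{-3}$. Let $f$ be as in (d). Averaging over the scrambling takes polynomial time and preserves the correlation, so assume that $f$ is admissible.

Put $U=\theta\hadam U_w$. The correlation is the mean, over all positions, of the Fourier coefficient of $f$ at the character obtained by evaluating $U$ at those positions. This coefficient has modulus at least $\varepsilon/2$ with probability at least $\varepsilon/2$. By Lemma~\ref{lem:extend}, with probability at least $\varepsilon/4$,
\[
U_{X,U(X)}(x_i)=U(x_i)\qquad\text{for all }i\le m.
\]
For some $X$ and $\chi$, the map $U_{X,\chi}$ therefore agrees with $U$ on a fraction at least $(\varepsilon/4)^{1/m}$ of $G$.

There are polynomially many pairs $(X,\chi)$. For each pair and each component, run the decoder of Lemma~\ref{lem:ltc}(b), apply Proposition~\ref{prop:verifier}(b), and test the resulting assignment. Since $\theta\ne0$, one attempt returns $w$. This completes the proof of Theorem~\ref{thm:pcp}. \qed

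\section{Proofs of the Results on Completion}\label{app:completion}

\subsection{From the List to a Sampling Pattern}
Apply Theorem~\ref{thm:pcp} with a small constant $\varepsilon'\le10^{-6}$. Let the list have length $E$, and let $\nu(a_1,\dots,a_{15})$ be the multiplicity of a tuple. Choose a prime $P\ge\max\{E,|V|,1/\varepsilon'\}$ of polynomial size, and an integer constant $\kappa\ge\max\{4,17/\gamma\}$. Identify $[d]$ with $V\times\F_P^\kappa$, and let
\[
\Omega=\big\{((a_j,z_j))_{j\le n}:\ \langle z_1,z_2\rangle\in\{0,\dots,\nu(a_1,\dots,a_{15})-1\}\big\}.
\]
For $f_j:[d]\to[-1,1]$, let $\bar f_j$ be the average over $z_j$. The Fourier matrix of $\F_P^\kappa$ has operator norm $P^{\kappa/2}$. Hence, for every $t\in\F_P$ and all $a_1,\dots,a_n$,
\[
\Big|\E_z\,1_{\{\langle z_1,z_2\rangle=t\}}\prod_jf_j(a_j,z_j)-\frac1P\prod_j\bar f_j(a_j)\Big|\le P^{-2}.
\]
Sum over the permitted $t$ and over the $a_j$, and normalize using the case $f_j=1$. We obtain $|\Omega|/d^n\ge P^{-17}\ge d^{-\gamma}$. We also obtain that $\disc(\Omega)$ exceeds the discrepancy of the list by at most $O(1/P)$. If the formula has at most one satisfying assignment and $\varepsilon'$ is small, then $\disc(\Omega)\le\varepsilon$.

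Let $g(\alpha,\alpha')$ be the Legendre symbol of $\alpha'-\alpha^2$ modulo $17$. On $\F^2$ it has mean zero and mean square $16/17$. For a satisfying assignment $w$, define
\[
\T_w\big(((a_j,z_j))_{j\le n}\big)=g\big(\ell_w(a_1)+\cdots+\ell_w(a_{15})\big).
\]
Each index enters only through one of $289$ labels. Together with Theorem~\ref{thm:pcp}(b), this gives $\T_w\in K_0$. By Theorem~\ref{thm:pcp}(a), an entry of $\T_w$ on $\Omega$ is the Legendre symbol of the corresponding tag. These entries can thus be computed without knowing $w$.

\begin{proof}[Proof of Theorem \ref{thm:cert}]
Add an unused variable to the formula and construct $\Omega$ as above. Part (a) has been shown. In the satisfiable case there are two assignments $w\ne w'$, and $\T_w,\T_{w'}$ agree on $\Omega$. Theorem~\ref{thm:pcp}(b) gives
\[
\|\T_w-\T_{w'}\|_{\mathbf 1}^2\ge32/17-4\varepsilon'\ge1.
\]
The pairs of labels divide each of the first fifteen modes into cells of density at least $289^{-2}-\varepsilon'\ge10^{-5}$. Both tensors are constant on products of these cells. A product on which they differ misses $\Omega$, so we may take $c_0=10^{-75}$.
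\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:comp}]
By the theorem of Valiant and Vazirani \cite{VV}, $\mathrm{NP}=\mathrm{RP}$ if satisfying assignments of uniquely satisfiable $3$-CNF formulas can be found in randomized polynomial time. Given such a formula, construct $\Omega$ with $\varepsilon'\le\delta/68$, and run the assumed algorithm on the entries of $\T=\T_w$. Clip its output to $[-1,1]$, which does not increase the error. With probability at least $2/3$,
\[
\E_i\,\widehat\T_i\T_i\ge\tfrac12\big(\|\T\|_{\mathbf 1}^2-\|\widehat\T-\T\|_{\mathbf 1}^2\big)\ge\delta/4.
\]
The Fourier coefficients of $g$ have total modulus at most $17$, and the coefficient at zero vanishes. For some $\theta\ne0$, the tensor $\widehat\T$ therefore has correlation at least $\delta/68$ in modulus with $\prod_{j\le15}\omega^{\theta\cdot\ell_w(a_j)}$. Fixing all variables except $a_1$ suitably gives a function $f:V\to[-1,1]$ as in Theorem~\ref{thm:pcp}(d). There are polynomially many ways to fix them, and trying all of them finds $w$.
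\end{proof}

\subsection{Proof of Proposition \ref{prop:upper}}
Let $\|\mathcal X\|_\Omega$ be the maximum of $\E_{i\in\Omega}\mathcal X_i\prod_jf_j(i_j)$ over $f_j:[d]\to[-1,1]$. Choose $\widehat\T$ to minimize $\|\widehat\T-\T-\mathcal Z\|_\Omega$ over the compact class in the statement, and put $\Delta=\widehat\T-\T$. Then $\|\Delta\|_\Omega\le2\|\mathcal Z\|_\Omega$. A Gaussian tail bound and a union bound over the $2^{nd}$ choices of signs give $\|\mathcal Z\|_\Omega\le2\sigma\sqrt{nd/|\Omega|}$ with probability at least $1-e^{-nd}$.

Each mode space of $\Delta$ has dimension at most $2r$. A minor of maximal volume supplies an interpolating basis of that space with entries in $[-1,1]$. In these bases, the core consists of entries of $\Delta$. Thus $\Delta$ is a combination of products of $[-1,1]$-valued functions, with coefficients of total modulus at most $C=2(2r)^n$. The same holds for $\Delta\hadam\Delta$ with $C^2$ in place of $C$. Hence
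\[
\|\Delta\|_\W^2\le\E_{i\in\Omega}\Delta_i^2+C^2\disc(\Omega,\W)\le C\|\Delta\|_\Omega+C^2\disc(\Omega,\W),
\]
which is the stated bound. \qed

\end{document}
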